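# Finite-time optimality of the empirical distribution of an ergodic diffusion in every norm

Claude

*Autonomous unpublished manuscript*

We study the estimation of the stationary law of a diffusion with unknown drift and known diffusion coefficient from one trajectory on $[0,T]$, with $T$ fixed. For an arbitrary ergodic diffusion on the line we first derive a local minimax lower bound on the error quantiles of all estimators. We then show that the empirical distribution attains it up to a factor depending only on the confidence level and the size of the neighbourhood. This holds in every seminorm that is continuous for the uniform norm of the density ratio, once $T$ exceeds half the median round-trip time from the initial point. No mixing rate or entropy condition is assumed, and the asymptotic variance may be infinite. For a single integral of the stationary law, we prove the same optimality for every $T>0$ and every stationary reversible elliptic diffusion with smooth coefficients, in any dimension.

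*Keywords:* diffusion process; empirical distribution; finite-time minimax bound; local time; nonparametric estimation.

## 1. Introduction

We ask whether anything can do substantially better than the empirical distribution in estimating the stationary law of a diffusion. Kutoyants (1997) proved that the empirical distribution function (EDF) is asymptotically efficient at a given point, as was known for Markov chains (Penev 1991; Greenwood and Wefelmeyer 1995). He closed with the corresponding problems for the uniform norm and for the density, which were treated by Negri (1998) and Kutoyants (1998). Van der Vaart and van Zanten (2005) then showed that the empirical process converges over an $L^1$-bounded class of functions exactly when its Gaussian limit exists as a tight random element.

These results fix the diffusion and the loss, let $T\to\infty$, and rest on a Gaussian limit at rate $T^{1/2}$. For slowly mixing diffusions the limit can be stable instead (Béthencourt 2021). Even when it is Gaussian, the time at which it becomes accurate depends on the drift and on the loss. Finite-time upper bounds are known under a dissipativity condition (Aeckerle-Willems and Strauch 2021). Finite-sample local lower bounds, in the spirit of Donoho and Liu (1991), are known for the mean of independent observations (Dang *et al.* 2023) and for finite Markov reward processes (Khamaru *et al.* 2021). We show that, up to a constant factor, the optimality of the empirical distribution needs no limit theorem at all. The factor is the same for all ergodic diffusions on the line and for all norms.

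The observed process solves
$$dX_t=S(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x_0,\quad 0\le t\le T, \tag{1}$$
where $S$ and $\sigma>0$ are continuous and $\sigma$ is known. We assume only ergodicity. That is, there is a probability density
$$f(x)\propto\sigma(x)^{-2}\exp\Big(2\int_{x_0}^x\frac{S(z)}{\sigma(z)^2}\,dz\Big),\quad\text{and the scale}\quad s(x)=\int_{x_0}^x\frac{dz}{\sigma(z)^2f(z)}$$
maps $\mathbb R$ onto $\mathbb R$. Let $\pi$ be the law with density $f$, let $F$ be its distribution function, and let $\xi\sim\pi$. We write $\pi(a)=\int a\,d\pi$. The mean duration of a round trip between $x_0$ and $x$ is $2|s(x)|$. We denote by $T_0$ the median of $|s(\xi)|$.

For $0<\delta\le1/2$, let $U_\delta$ be the set of Lipschitz functions $w$, constant near $-\infty$ and near $+\infty$, such that
$$\pi(w)=1,\qquad |w-1|\le\delta .$$
The drift $S+\sigma^2w'/(2w)$ has the stationary law $\pi_w=w\pi$. We write $\mathbf P_w$ for the law of the corresponding process. These are our local alternatives. We use them in place of a uniform ball of drifts, because such a ball contains transient processes when $S$ vanishes at infinity.

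The empirical measure $T^{-1}\int_0^T\delta_{X_t}\,dt$ has a continuous, compactly supported density $\rho_T$ with respect to $\pi$. Let $\mathcal C$ be the space of continuous functions on $[-\infty,\infty]$ with the uniform norm. Let $\Lambda$ be **any** bounded linear map from $\mathcal C$ into a separable Banach space. We estimate $\Lambda w$, and the empirical estimator is $\Lambda\rho_T$. This covers the distribution function at a point or in the uniform norm, the density in $L^1$, and the supremum over any class of functions bounded in $L^1(\pi)$. The empirical estimator does not depend on $S$ in these examples.

For $0<\alpha\le1/4$, the risk of an estimator $\theta_T$ is its error quantile
$$R(\theta_T)=\inf\Big\{\varepsilon\ge0:\ \sup_{w\in U_\delta}\mathbf P_w\{\|\theta_T-\Lambda w\|>\varepsilon\}\le\alpha\Big\}.$$
We put $R^*=\inf R(\theta_T)$, where the infimum is over all estimators, including those that use $S$, $\delta$ and $\Lambda$. Our main result (Theorem 3) is
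$$R(\Lambda\rho_T)\le\frac{C(\alpha)}{\delta}\,R^*\qquad\text{for all ergodic diffusions (1), all }\Lambda\text{ and all }T\ge T_0. \tag{2}$$
We also determine the order of $R^*$. For the value $F(x)$ it is given by Kutoyants's variance integral, cut off at scale distance $2T$. Section 4 treats one functional in any dimension.

## 2. Lower bound

In Sections 2 and 3 we assume $T\ge T_0$, and $c,C$ denote positive constants depending only on $\alpha$.

We pass to the variable $y=s(x)$ and keep the letters $\pi,F,w,\rho_T$ for the transported objects. Thus $\pi([-T,T])\ge1/2$. Under $\mathbf P_w$ the process $s(X)$ is a time change of
$$dY_t=\frac{w'(Y_t)}{2w(Y_t)}\,dt+dW_t,\qquad Y_0=0 .$$
Let $\ell_t(y)$ be the occupation density of $Y$, and let $\tau=\inf\{t:\pi(\ell_t)>T\}$. The observation is a function of $(Y_t)_{t\le\tau}$, and $\rho_T=\ell_\tau/T$.

Put $\iota_y=\mathbf 1_{(0,y]}$ for $y\ge0$ and $\iota_y=-\mathbf 1_{(y,0]}$ for $y<0$. The process $\tilde Y_t=\int_0^{Y_t}dz/w(z)$ is a martingale. Its local time at the level corresponding to $y$ is $L_t(y)=\ell_t(y)/w(y)$. Tanaka's formula gives
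$$L_t(y)=L_t(0)-2G(y,Y_t)+M_t(y), \tag{3}$$
where
$$G(y,z)=\int\frac{\iota_y\iota_z}{w},\qquad M_t(y)=2\int_0^t\frac{\iota_y}{w}(Y_u)\,dW_u .$$

**Lemma 1.** *For $w\in U_{1/2}$ and all $y$ we have $\mathbf E_w\ell_\tau(y)\le12T$. There is $A=A(\alpha)\ge1$ such that, with $r=AT$, the event*
$$\Omega_0=\Big\{\max_{t\le\tau}|Y_t|<r,\ \sup_y\ell_\tau(y)<r\Big\}$$
*satisfies $\mathbf P_w(\Omega_0)\ge1-\alpha/5$ for all $w\in U_{1/2}$.*

*Proof.* Since $0\le G(y,z)\le2|y|$, formula (3) at $t=\tau\wedge n$ gives
$$\mathbf E_wL_t(y)\le\mathbf E_wL_t(0)\le\mathbf E_wL_t(y)+4|y| .$$
Integrate the second inequality against $\pi_w$ over $[-T,T]$, a set of mass at least $1/4$. As $\pi_w(L_t)\le T$, we get $\mathbf E_wL_t(0)\le8T$. The first claim follows on letting $n\to\infty$.

Next, $\mathbf E_w|\tilde Y_t|=\mathbf E_wL_t(0)\le 8T$. So $\tilde Y^*=\max_{t\le\tau}|\tilde Y_t|$ satisfies $\mathbf P_w\{\tilde Y^*\ge z\}\le8T/z$, and $\mathbf E_w(\tilde Y^*)^{1/2}\le2(8T)^{1/2}$. By the inequality of Barlow and Yor (1982), $\mathbf E_w(\sup_yL_\tau(y))^{1/2}$ is at most an absolute constant times $\mathbf E_w(\tilde Y^*)^{1/2}$. Markov's inequality completes the proof. □

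Fix this $r$ and put $\chi(y)=\min\{1,(2-|y|/r)_+\}$. Let $\mathcal C_r\subset\mathcal C$ consist of the functions that are constant on $(-\infty,-2r]$ and on $[2r,\infty)$. Let $B\in\mathcal C_r$ be a two-sided Brownian motion on $[-2r,2r]$ with $B(0)=0$.

We use two standard facts about centred Gaussian vectors in a Banach space (Ledoux and Talagrand 1991, Chapter 3).

- *Anderson's inequality.* If the covariance of $Z$ dominates that of $Z'$, then $\mathbf P\{\|Z-z\|<t\}\le\mathbf P\{\|Z'\|<t\}$ for all $z$ and $t$.
- There is an absolute $c_0>0$ with $\mathbf P\{\|Z\|\ge2c_0\mathbf E\|Z\|\}\ge1/2$.

Part (c) of the next lemma is a variant of a classical comparison principle (see Hajek 1985).

**Lemma 2.** *Let $N$ be a continuous seminorm on $\mathcal C$.*

*(a) If $k\in\mathcal C_r$ is absolutely continuous and $k(0)=0$, then $N(k)\le2\|k'\|_2\,\mathbf EN(B)$.*

*(b) $\mathbf EN(\chi B)\le5^{1/2}\,\mathbf EN(B)$.*

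*(c) Let $M$ be a random element of $\mathcal C_r$. Suppose that its values $M(y)$ are the terminal values of continuous martingales starting from zero, in a common filtration. Suppose also that every finite linear combination satisfies, almost surely,*
$$\Big\langle\sum\lambda_iM(y_i)\Big\rangle\le b^2\operatorname{Var}\sum\lambda_iB(y_i).$$
*Then $\mathbf EN(M)\le b\,\mathbf EN(B)$.*

*Proof.* (a) We may assume $\|k'\|_2=1$. Then $B=\zeta k+B^\perp$, with $\zeta$ standard normal and $B^\perp$ centred and independent of $\zeta$. Jensen's inequality gives $\mathbf EN(B)\ge N(k)\,\mathbf E|\zeta|$.

(b) If $k(0)=0$, then $k(y)^2\le|y|\,\big|\int_0^yk'^2\big|$, and hence $\|(\chi k)'\|_2^2\le5\|k'\|_2^2$. So the covariance of $\chi B$ is dominated by that of $5^{1/2}B$.

(c) Restrict $M$ and $B$ to a finite grid. Let $\Sigma$ be the covariance matrix of $B$ on the grid, and let $\zeta$ be an independent standard normal vector. The vector $M+(b^2\Sigma-\langle M\rangle)^{1/2}\zeta$ has law $\mathcal N(0,b^2\Sigma)$, because
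$$\mathbf E\exp\big(i\lambda\cdot M+\tfrac12\lambda\cdot\langle M\rangle\lambda\big)=1 .$$
Jensen's inequality proves the claim for the linear interpolants on the grid. Now refine the grid. □

For $a\in\mathcal C$ put
$$\Lambda_wa=\Lambda\big(w\,\{a-\pi_w(a)\}\big),\qquad N_w(a)=\|\Lambda_wa\| .$$
The seminorm $N_w$ vanishes on constants. The quantity that governs the problem is
$$\Gamma(w)=N_w(\chi)+T^{-1/2}\,\mathbf EN_w(B). \tag{4}$$
The first term accounts for the region that the process does not reach by time $T$. The second accounts for the fluctuations in the region that it does reach.

**Theorem 1.** *Let $T\ge T_0$. There are $c,C>0$, depending only on $\alpha$, such that for every $w\in U_{\delta/2}$ and every estimator $\theta_T$,*
$$\sup_{v\in U_\delta:\ \Gamma(v)\le C\Gamma(w)}\mathbf P_v\{\|\theta_T-\Lambda v\|\ge c\,\delta\,\Gamma(w)\}\ge\frac13 .$$

*Proof.* We obtain the first term of (4) from two alternatives and the second from a Gaussian prior. Write $\gamma=\mathbf EN_w(B)$. If $v=qw$ and $\pi(v)=1$, then $q\{a-\pi_v(a)\}$ has $\pi_w$-mean zero, so
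$$N_v(a)\le N_w(qa)+\|a\|_\infty N_w(q). \tag{5}$$

*Step 1: two alternatives.* Let $u$ be Lipschitz, with $u'$ compactly supported, $\sup u-\inf u\le1$ and $T\int u'^2\le2$. Put
$$v=w\Big[1+\frac\delta8\{u-\pi_w(u)\}\Big]\in U_\delta .$$
By Girsanov's theorem and Lemma 1, the Kullback–Leibler divergence between the laws of $(Y_t)_{t\le\tau}$ is
$$\frac18\int\{(\log(v/w))'\}^2\,\mathbf E_w\ell_\tau\,dy\le\frac{\delta^2}{16}.$$
By Pinsker's inequality the total variation distance is below $1/3$. Since $\|\Lambda v-\Lambda w\|=\delta N_w(u)/8$, we obtain
$$\max_{v'\in\{v,w\}}\mathbf P_{v'}\{\|\theta_T-\Lambda v'\|\ge\delta N_w(u)/16\}\ge1/3. \tag{6}$$

Take $u=\chi$, so that $q=v/w$ is affine in $\chi$. Lemma 2 gives $N_w(\chi^2-\chi)\le Cr^{-1/2}\gamma$ and $\mathbf EN_w(qB)\le C\gamma$. Also $\mathbf E\|B\|_\infty\le CT^{1/2}$. Hence (5) yields $\Gamma(v)\le C\Gamma(w)$.

*Step 2: a prior on which the problem is almost linear.* We may assume $\gamma>0$. For small numbers $\kappa,\eta>0$, to be chosen below, put
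$$\psi=\eta r^{-1/2}B,\qquad g(y)=\psi(y)-\frac{\eta^2(|y|\wedge2r)}{2r},\qquad Z=\pi_w(e^g),\qquad v=\frac{we^g}{Z}.$$
With stochastic integrals running outwards from $0$,
$$e^{g(y)}-1=\eta r^{-1/2}\int_0^ye^g\,dB .$$
Let $\mathcal G=\{\|g\|_\infty<\kappa\}$, where $\kappa\le\delta/8$. On $\mathcal G$ we have $|v-1|\le\delta$, $|e^g-1|\le2\kappa$ and $|Z^{-1}-1|\le2\kappa$. Below, Lemma 2(c) is applied to integrals stopped on each half-line when $|g|$ reaches $\kappa$. This does not change them on $\mathcal G$.

The function $e^g-1-\psi$ is the integral of $\eta r^{-1/2}(e^g-1)$ against $dB$. Therefore
$$\mathbf E[N_w(e^g-1-\psi);\mathcal G]\le2\kappa\,\mathbf EN_w(\psi).$$
Since $\Lambda v-\Lambda w=Z^{-1}\Lambda_we^g$, the remainder $\Delta=\|\Lambda v-\Lambda w-\Lambda_w\psi\|$ satisfies
$$\mathbf E[\Delta;\mathcal G]\le6\kappa\,\mathbf EN_w(\psi). \tag{7}$$

In the same way, using also Lemma 2(b), the expectations on $\mathcal G$ of $N_w(e^g)$ and $N_w(\chi(e^g-1))$ are at most $Cr^{-1/2}\gamma$. For an independent copy $\tilde B$ of $B$ we have
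$$e^g\tilde B=\int_0^{\,\cdot} e^g\,d\tilde B+\eta r^{-1/2}\int_0^{\,\cdot}\tilde Be^g\,dB .$$
Apply Lemma 2(c) to the first integral given $B$, and to the second given $\tilde B$. This gives $\mathbf E[N_w(e^g\tilde B);\mathcal G]\le C\gamma$. By (5),
$$\mathbf E[\Gamma(v);\mathcal G]\le C\Gamma(w). \tag{8}$$

Put $m=c_0\,\mathbf EN_w(\psi)$. Choose $\kappa=c_1\delta$, with an absolute $c_1\le1/8$ so small that (7) gives $\mathbf P\{\Delta\ge m/4,\ \mathcal G\}\le0.01$. The law of $r^{-1/2}\|B\|_\infty$ does not depend on $r$. So we can choose $\eta=c_2\delta\le 1$, with an absolute $c_2$, such that $\mathbf P(\mathcal G)\ge0.99$. By (8), for a suitable $C$ the event
$$\mathcal A=\mathcal G\cap\{\Delta<m/4\}\cap\{\Gamma(v)<C\Gamma(w)\}$$
has probability at least $0.97$.

The event $\mathcal A$ is an open condition on $\psi\in\mathcal C$. Replace $B$ by its linear interpolant on a sufficiently fine grid of $[-2r,2r]$ containing $0$. Keep the notation $\psi,g,v,\mathcal A$ for the new objects, and keep the number $m$. By uniform convergence of the interpolants,
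$$\mathbf P(\mathcal A)\ge0.95,\qquad\mathbf P\{N_w(\psi)\ge m\}\ge1/2 .$$
Now $v$ is Lipschitz, so $v\in U_\delta$ on $\mathcal A$.

*Step 3: the posterior.* Write $\psi=\eta r^{-1/2}\sum_j\zeta_jb_j$, where $\zeta$ is a finite standard normal vector and the derivatives $b_j'$ are orthonormal in $L^2(dy)$. Let $\mathbf Q$ be the joint law obtained by drawing $\zeta$ and then drawing $(Y_t)_{t\le\tau}$ from $\mathbf P_v$.

The drift of $Y$ is affine in $\zeta$. By Girsanov's theorem the posterior of $\zeta$ is therefore exactly Gaussian (compare Papaspiliopoulos *et al.* 2012). Its covariance is $(I+J)^{-1}$, where
$$J_{jk}=\frac{\eta^2}{4r}\int b_j'b_k'\,\ell_\tau\,dy .$$
On $\Omega_0$ we have $J\le I$, so the posterior covariance is at least $I/2$. Anderson's inequality then gives, on $\Omega_0$,
$$\mathbf Q\{\|\theta_T-\Lambda w-\Lambda_w\psi\|\ge2^{-1/2}m\mid (Y_t)_{t\le\tau}\}\ge1/2 .$$
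By Lemma 1, $\mathbf Q(\Omega_0)\ge0.95^2>0.9$. Hence
$$\mathbf Q\big(\mathcal A\cap\{\|\theta_T-\Lambda v\|\ge m/4\}\big)\ge0.45-0.05>1/3 .$$
Finally $m/4\ge c\,\delta T^{-1/2}\gamma$. Together with Step 1 this proves the theorem, since one of the two terms of (4) is at least $\Gamma(w)/2$. □

As no limit is taken, we use the following notion of efficiency.

**Definition.** An estimator $\theta_T$ is *locally minimax within the factor $K$* if $R(\theta_T)\le KR^*$.

## 3. Empirical distribution function

We now show that the empirical estimator attains the bound of Theorem 1 at each $w$. The idea of controlling martingale brackets by the maximum of the local time is taken from van der Vaart and van Zanten (2005).

**Theorem 2.** *Let $T\ge T_0$. There is $C$, depending only on $\alpha$, such that for every $w\in U_{1/2}$,*
$$\mathbf P_w\{\|\Lambda\rho_T-\Lambda w\|>C\,\Gamma(w)\}\le\alpha .$$

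*Proof.* Since $\rho_T=wL_\tau/T$ and $\pi(\rho_T)=1$, the error equals $N_w(L_\tau)/T$. On $\Omega_0$ the function $L_\tau$ vanishes outside $(-r,r)$, so $L_\tau=\chi L_\tau$. By (3), on $\Omega_0$,
$$N_w(L_\tau)\le L_\tau(0)N_w(\chi)+2N_w\big(\chi\,G(\cdot,Y_\tau)\big)+N_w(\chi M_{\tau'}), \tag{9}$$
where $\tau'=\tau\wedge\inf\{t:\sup_y\ell_t(y)\ge r\}$.

We bound the three terms, writing again $\gamma=\mathbf EN_w(B)$. On $\Omega_0$ we have $L_\tau(0)\le2r$. Also on $\Omega_0$, the function $G(\cdot,Y_\tau)$ belongs to $\mathcal C_r$, vanishes at $0$, and has a derivative of $L^2$-norm at most $2r^{1/2}$. By Lemma 2(a), applied to the seminorm $N_w(\chi\,\cdot)$, and by Lemma 2(b), the second term is at most $Cr^{1/2}\gamma$.

For points $y_i\in[-2r,2r]$,
$$\Big\langle\sum\lambda_iM(y_i)\Big\rangle_{\tau'}=4\int\Big(\sum\lambda_i\iota_{y_i}\Big)^2\frac{\ell_{\tau'}}{w^2}\,dy\le16r\operatorname{Var}\sum\lambda_iB(y_i).$$
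The function $M_{\tau'}$ is continuous by (3), and only its values on $[-2r,2r]$ enter (9). Lemma 2(c) and (b) give
$$\mathbf E_wN_w(\chi M_{\tau'})\le4(5r)^{1/2}\gamma .$$
Divide (9) by $T$, recall that $r=AT$, and use Markov's inequality and Lemma 1. □

Theorems 1 and 2 give optimality at each individual diffusion. Around $w$ there is a set of models on which the empirical estimator has error $O(\Gamma(w))$ uniformly, and on which no estimator improves on the order $\delta\,\Gamma(w)$. They also give (2), with the same neighbourhood on both sides.

**Theorem 3.** *For every ergodic diffusion (1), every $\Lambda$, every $T\ge T_0$ and every $\delta\le1/2$,*
$$c\,\delta\sup_{w\in U_\delta}\Gamma(w)\le R^*\le R(\Lambda\rho_T)\le C\sup_{w\in U_\delta}\Gamma(w),$$
*where $c,C>0$ depend only on $\alpha$. Hence the empirical estimator is locally minimax within the factor $C/(c\delta)$.*

*Proof.* The last inequality is Theorem 2. As $\alpha<1/3$, Theorem 1 gives $R^*\ge c\delta\sup_{U_{\delta/2}}\Gamma$.

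Let $w\in U_\delta$ and put $w_t=1+t(w-1)$. The map
$$t\mapsto\Lambda_{w_t}a=\Lambda(w_ta)-\pi(w_ta)\,\Lambda w_t$$
is a polynomial of degree at most two. Lagrange interpolation gives
$$\Lambda_{w}=3\Lambda_{w_0}-8\Lambda_{w_{1/4}}+6\Lambda_{w_{1/2}} . \tag{10}$$
The three functions $w_0,w_{1/4},w_{1/2}$ lie in $U_{\delta/2}$. Therefore $\Gamma(w)\le17\sup_{U_{\delta/2}}\Gamma$. □

For the classical losses the bound can be computed. We state the result in the original variable and prove it in the Appendix.

**Corollary.** *Let $T\ge T_0$. In each of the following problems $c\,\delta D_T\le R^*\le R(\Lambda\rho_T)\le CD_T$, with $c,C>0$ depending only on $\alpha$.*

*(i) The value $F(x)$, where $|s(x)|\le T$:*
$$D_T^2=\frac1T\int_{|s(z)|\le2T}\frac{F(z\wedge x)^2\{1-F(z\vee x)\}^2}{\sigma(z)^2f(z)}\,dz .$$

*(ii) The function $F$ in the uniform norm:*
$$D_T^2=\frac1T\int_{|s(z)|\le2T}\frac{F(z)^2\{1-F(z)\}^2}{\sigma(z)^2f(z)}\,dz .$$

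*(iii) The density $f$ in $L^1$, with $\xi'$ an independent copy of $\xi$:*
$$D_T=\mathbf E\min\Big\{1,\ \Big(\frac{|s(\xi)-s(\xi')|}{T}\Big)^{1/2}\Big\}.$$

Without the cut-off, $4TD_T^2$ in (i) is the inverse information $I_*^{-1}$ of Kutoyants (1997). His theorems require $I_*>0$, whereas the Corollary does not.

**Example.** Let $\sigma=1$ and $S(x)=-ax/(1+x^2)$ with $a>1/2$. As $T\to\infty$, the minimax rates are as follows, and the empirical estimator attains all of them.

| | $1/2<a<3/2$ | $a=3/2$ | $a>3/2$ |
|---|---|---|---|
| (i), (ii) | $T^{-(2a-1)/(2a+1)}$ | $(\log T/T)^{1/2}$ | $T^{-1/2}$ |
| (iii) | $T^{-(2a-1)/(2a+1)}$ | $T^{-1/2}\log T$ | $T^{-1/2}$ |

## 4. Reversible diffusions in any dimension

For one real functional, neither local time nor the condition $T\ge T_0$ is needed. In this section $X$ is a non-explosive diffusion in $\mathbb R^d$,
$$dX_t=\tfrac12(\operatorname{div}a+a\nabla\log f)(X_t)\,dt+\sigma(X_t)\,dW_t .$$
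Here $\sigma$ is smooth, $a=\sigma\sigma^{\mathsf T}$ is positive definite, and $f$ is a smooth positive probability density. The process is reversible with respect to $\pi=f\,dx$. Its Dirichlet form is the closure of
$$\mathcal E(u)=\tfrac12\int\nabla u\cdot a\nabla u\,d\pi,\qquad u\in C_c^\infty .$$

Now $U_\delta$ consists of the smooth functions $w$, constant outside a compact set, with $\pi(w)=1$ and $|w-1|\le\delta\le1/2$. Under $\mathbf P_w$ the density $f$ is replaced by $wf$, and the process is *stationary*. For $h\in L^1(\pi)$ put $\hat h_T=T^{-1}\int_0^Th(X_t)\,dt$ and
$$\omega(w)=\sup\{|\operatorname{Cov}_{\pi_w}(u,h)|:\ u\in C_c^\infty,\ |u|\le1,\ T\mathcal E(u)\le1\}.$$

**Theorem 4.** *Let $T>0$ and $h\in L^1(\pi)$. The constants $C$ below are absolute.*

*(a) For every $w\in U_{1/2}$ we have $\mathbf E_w|\hat h_T-\pi_w(h)|\le2\omega(w)$.*

*(b) For every $w\in U_{\delta/2}$ there is $v\in U_\delta$ with $\omega(v)\le C\omega(w)$ such that every estimator has error at least $\delta\omega(w)/32$, with probability at least $1/3$, under $\mathbf P_w$ or under $\mathbf P_v$.*

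*(c) Consequently,*
$$\sup_{w\in U_\delta}\mathbf E_w|\hat h_T-\pi_w(h)|\le\frac C\delta\,\inf_{\theta_T}\sup_{w\in U_\delta}\mathbf E_w|\theta_T-\pi_w(h)| .$$

*Proof.* (a) We build the least favourable direction from the error of the estimator itself. Let $Z$ be the sign of $\hat h_T-\pi_w(h)$. By stationarity, the functional $k\mapsto\mathbf E_w[Z\hat k_T]$ has norm at most one on $L^1(\pi_w)$. So it equals $\pi_w(uk)$ for some $u$ with $|u|\le1$, and
$$\mathbf E_w|\hat h_T-\pi_w(h)|=\operatorname{Cov}_{\pi_w}(u,h).$$

Let $\mathcal L\ge0$ be minus the generator in $L^2(\pi_w)$, and let $\mu_k$ be the spectral measure of $k$. As in Kipnis and Varadhan (1986),
$$\mathbf E_w\hat k_T^2=\int\frac{2(\lambda T-1+e^{-\lambda T})}{(\lambda T)^2}\,\mu_k(d\lambda)\le\frac2T\int\frac{\mu_k(d\lambda)}\lambda . \tag{11}$$
Take $k=(\mathcal L\wedge n)u$ and put $e_n=\int(\lambda\wedge n)\,\mu_u(d\lambda)$. Then
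$$e_n=\pi_w(uk)=\mathbf E_w[Z\hat k_T]\le(2e_n/T)^{1/2},$$
so $e_n\le2/T$. Letting $n\to\infty$ and using $w\ge1/2$, we find that $u$ lies in the domain of $\mathcal E$ and that $T\mathcal E(u)\le4$.

Approximate $u/2$ in the form norm by functions in $C_c^\infty$. Compose them with a smooth contraction into $[-1,1]$ that is the identity on $[-1/2,1/2]$. Dominated convergence along a subsequence gives $\operatorname{Cov}_{\pi_w}(u,h)\le2\omega(w)$.

(b) Choose $u$ in the definition of $\omega(w)$ with $|\operatorname{Cov}_{\pi_w}(u,h)|\ge\omega(w)/2$. Put
$$q=1+\frac\delta8\{u-\pi_w(u)\},\qquad v=qw\in U_\delta .$$
Then $|\pi_v(h)-\pi_w(h)|\ge\delta\omega(w)/16$. The Kullback–Leibler divergence of $\mathbf P_w$ from $\mathbf P_v$ on $[0,T]$ is
$$-\pi_w(\log q)+\frac T8\,\pi_w\big(|\sigma^{\mathsf T}\nabla\log q|^2\big)\le5(\delta/8)^2 .$$
The lower bound follows as in (6).

For any $\tilde u$ in the definition of $\omega(v)$,
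$$\operatorname{Cov}_{\pi_v}(\tilde u,h)=\operatorname{Cov}_{\pi_w}(k,h),\qquad k=q\{\tilde u-\pi_v(\tilde u)\}.$$
The function $k$ is smooth and constant outside a compact set. Both $\|k\|_\infty$ and $T\mathcal E(k)$ are bounded by absolute constants. Hence $\omega(v)\le C\omega(w)$.

(c) The covariance is quadratic in $w$, so (10) gives $\sup_{U_\delta}\omega\le17\sup_{U_{\delta/2}}\omega$. Now combine (a) and (b). □

**Remark.** For unbiased estimators the constant can be made explicit. Let $h\in L^2(\pi)$ with $\pi(h)=0$. The Fisher information of the family $w=1+\varepsilon\{u-\pi(u)\}$ at $\varepsilon=0$ is $\operatorname{Var}_\pi u+T\mathcal E(u)/2$. Apply the Cramér–Rao inequality and optimize over $u$. Every estimator that is unbiased on $U_\delta$ then has variance at least $\int(1+\lambda T/2)^{-1}\mu_h(d\lambda)$ under $\mathbf P_1$. Compare this with (11) and use
$$\max_{x>0}\ (x+2)(x-1+e^{-x})/x^2=1.139\ldots$$
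It follows that $\hat h_T$ has efficiency at least $0.877$ for every $T$. Chipman *et al.* (1968) found this number for linear estimators of the mean of a first-order autoregression.

## 5. Concluding remarks

Theorems 3 and 4 give optimality up to a factor. They do not recover the exact asymptotic constant in the cases where it is known, and we have not optimized the dependence on $\alpha$. The order $1/\delta$ cannot be improved for fixed $T$, because the constant estimator $\Lambda1$ has error $O(\delta)$.

Some condition such as $T\ge T_0$ is needed in Theorem 3. As $T\to0$, $\rho_T$ is a density carried by a shrinking interval, so its uniform norm tends to infinity. The constant estimator has uniform error at most $\delta$.

Theorem 3 also has no analogue for $d\ge2$. Take as loss the largest error over Borel sets of $\pi$-measure at most $\varepsilon$. The range of the trajectory is a null set, so the empirical measure has error one. The estimator $\pi$ has error at most $\delta\varepsilon$. It would be interesting to describe the norms for which optimality survives in higher dimensions, and to treat non-reversible diffusions.

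## Appendix

We prove the Corollary, working in the scale variable $y$.

*Cases (i) and (ii).* Put
$$K_x(y)=F(x\wedge y)\{1-F(x\vee y)\},\qquad K=F(1-F).$$
Let $K_x^w$ and $K^w$ be the same functions for $\pi_w$. They are at most $9/4$ times $K_x$ and $K$. The value of $\Lambda_wa$ at $x$ is $-\int K_x^w\,da$.

In case (i), the Cauchy–Schwarz inequality for $a=\chi$ and the Itô isometry for $a=B$ give
$$\Gamma(w)^2\le\frac CT\int_{-2r}^{2r}K_x^2\,dy .$$

In case (ii), the ratio $K_x^w/K^w$ is unimodal with values in $[0,1]$, so it is a mixture of indicators of intervals. Hence $N_w(B)$ is at most the oscillation of $\int K^w\,dB$ over $[-2r,2r]$. By Doob's inequality, and since $K_x^w\le K^w$, the same bound holds with $K$ in place of $K_x$.

Both $K_x$, for $|x|\le T$, and $K$ decrease as $y$ moves away from $[-T,T]$. For $K$ this follows from $F(-T)\le1/2\le F(T)$. Thus the integral over $[-2r,2r]$ is at most $2A$ times the integral over $[-2T,2T]$. Theorem 2 gives the upper bounds.

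For the lower bound in (i), apply (6) with $w=1$ and
$$u'=\frac{K_x\mathbf 1_{[-2T,2T]}}{2TD_T}.$$
Then $\int|u'|\le1$, $T\int u'^2=1/4$ and $N_1(u)=D_T/2$. For (ii), use the same alternative with $x$ equal to the median of $\pi$, for which $K_x\ge K/2$.

*Case (iii).* Here $N_w(a)=\pi_w(|a-\pi_w(a)|)$. This lies between one half of and the whole of
$$\iint|a(y)-a(y')|\,\pi_w(dy)\,\pi_w(dy').$$
Let $\bar y$ be the projection of $y$ onto $[-2r,2r]$. Then $\mathbf E|B(y)-B(y')|$ is an absolute constant times $|\bar y-\bar y'|^{1/2}$, and
$$|\chi(y)-\chi(y')|\le\min\{1,|y-y'|/r\}.$$
Hence $\Gamma(w)\le CD_T$.

Conversely, the pairs $(y,y')$ in $[-2r,2r]^2$ contribute at most $C\Gamma(1)$ to $D_T$. The remaining pairs contribute at most $2\pi\{|y|>2r\}$. If $|y|>2r$ and $|y'|\le T$, then $|\bar y-\bar y'|\ge T$. Since $\pi([-T,T])\ge1/2$, this gives $\pi\{|y|>2r\}\le C\Gamma(1)$. So $D_T\le C\Gamma(1)$, and Theorem 3 completes the proof. □
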